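# REPRESENTING COUNTERFACTUAL RANKINGS USING INDEPENDENT CROSS-WORLD FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-world factor models express the potential outcomes of $K$ treatments as linear combinations of $J$ scalar latent factors. With dependent factors, $J=K$ suffices to represent any structural causal model (SCM). The known identification theorem, however, assumes mutually independent factors. We determine, up to a polynomial factor in $K$, how many independent factors are needed to reproduce the ranking queries of every SCM without ties. The loadings and factor distributions are arbitrary. First, the ranking probabilities require between $cK!/K^9$ and $K!$ factors. The lower bound persists at total variation error $0.99$, and with standard normal potential outcomes. Next, exactly reproducing the probability of being the best treatment in every subset requires between $c2^K/K^9$ and $K2^{K-1}$ factors. Finally, for $R$ equally frequent rankings whose pairwise Kendall correlations are below a small absolute constant, $\Theta(R)$ factors are necessary and sufficient. Thus, for large $K$, no model class with $J\le K$ independent factors is saturated for ranking queries, even approximately.

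## 1 INTRODUCTION

Many counterfactual questions about a treatment with $K$ levels depend only on the order of the potential outcomes $Y_0,\dots,Y_{K-1}$. Two such queries are the probability of a ranking (PoR) and the probability of achieving the best outcome (PoB) (Kawakami & Tian, 2026):

$$
\mathrm{PoR}(\pi)=\mathbb P(Y_{\pi_1}>\dots>Y_{\pi_K}),\qquad
\mathrm{PoB}(r,D)=\mathbb P\big(Y_r>Y_x\text{ for all }x\in D\setminus\{r\}\big). \tag{1}
$$

Here $\pi$ is an ordering of the treatments and $D\ni r$ is the set of treatments on offer. Experiments alone do not identify these quantities.

One approach to identifying them is the cross-world factor model of Anonymous (2026),

$$
\boldsymbol Y=\boldsymbol\mu+B\boldsymbol U,\qquad B\in\mathbb R^{K\times J}. \tag{2}
$$

Building on Post & Van Den Heuvel (2025), that paper calls a model *saturated* if it can represent every SCM, and proves that this happens exactly when $B$ has rank $K$. It also proves identification when the factors are independent, the loadings are homogeneous, $B$ has full column rank, and a regularity condition holds. The first result needs $J\ge K$ and the second needs $J\le K$, which singles out $J=K$. However, the first result lets the factors be dependent. We ask how many factors saturation needs when they must be independent.

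Related questions arise in discrete choice. McFadden & Train (2000) show that mixed logit approximates general random utility models. Chang et al. (2022) show that, with $K$ alternatives, $K-1$ random coefficients are generically necessary and sufficient for this. These results also allow arbitrary dependence among the latent coordinates. Chierichetti et al. (2021; 2026) show that about $K^2$ bits are necessary and sufficient to store approximate choice probabilities. A bound on bits does not directly bound $J$, because each factor has an infinite-dimensional distribution.

Our main technical step removes this obstacle. For a fixed accuracy, the sign of a sum of $J$ independent variables is determined with high probability by rounding each variable to one of $O(\log J)$ quantile classes. The classes do not depend on the distributions or the coefficients. We then count sign patterns, following Warren (1968). The rounding lemma is related to the noise stability of halfspaces (Peres, 2004; Blais et al., 2010), but it moves every coordinate slightly instead of resampling a few coordinates. Our last theorem adapts the strategy that Lovett & Viola (2012) used to show that shallow circuits cannot sample good codes.

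The contributions are as follows.

- We show that saturation with independent factors requires $K!/K^{O(1)}$ factors for PoR and $2^K/K^{O(1)}$ factors for exact PoB on all subsets. Both bounds are attained up to a polynomial factor.
- For large $K$, we exhibit a single SCM with standard normal marginals whose ranking law is almost singular to that of every independent factor model with homogeneous loadings, whatever its number of factors.
- We give a checkable condition under which a population of $R$ ranking types needs $\Theta(R)$ independent factors, with constants that do not depend on $K$.

## 2 ILLUSTRATIVE EXAMPLES WITH THREE TREATMENT LEVELS

Suppose that a platform can show each user one of three types of video, and that $Y_x$ is the viewing time under type $x$. The factors in all three examples are independent.

**Example 1 (Opposed Tastes).** Half of the users have $Y_0>Y_1>Y_2$, and the other half have $Y_2>Y_1>Y_0$. One factor reproduces these rankings: take $\boldsymbol Y=(0,U,2U)^\top$ with $U$ standard normal.

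No model with homogeneous loadings $b_{xj}=\alpha_j\mathbb I\{x\in A_j\}$ reproduces them. Put $V_j=\alpha_jU_j$ if $1\in A_j$, and $V_j=-\alpha_jU_j$ otherwise. Both $Y_1-Y_0$ and $Y_1-Y_2$ are nondecreasing in every $V_j$. The inequality of Harris (1960) gives

$$
\mathbb P(Y_1>\max(Y_0,Y_2))\ge\mathbb P(Y_1>Y_0)\,\mathbb P(Y_1>Y_2).
$$

In our population the left side is $0$ and the right side is $1/4$.

**Example 2 (One Switch per Type).** Give each of the six rankings a factor that is either on or off, with loadings that follow that ranking. Make each factor much larger than all later ones, and leave the last one always on. The first factor that is on then decides the ranking. Suitable switching probabilities produce any ranking law.

**Example 3 (Exchangeable Responses).** If $Y_x=U_x$ with i.i.d. continuous factors, then three factors produce all six rankings with equal probability. In general, $K$ factors produce all $K!$ rankings. The number of rankings in a population is therefore not by itself an obstacle to a small model.

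Our results show that, despite Example 3, the construction in Example 2 is nearly optimal in the worst case.

## 3 INDEPENDENT FACTOR MODELS AND RANKING SATURATION

Throughout, $K\ge2$ and $J\ge1$. Covariates are fixed at one value and suppressed. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Rankings** Let $\mathfrak S_K$ be the set of orderings of the treatments. The ranking of a vector lists its coordinates in decreasing order, with ties resolved in favor of the smaller index. The *ranking law* of a model is the distribution of the ranking of $\boldsymbol Y$. A model is *tie-free* if its potential outcomes are almost surely distinct, in which case its ranking law is PoR. Total variation distance is
$$d_{\rm TV}(P,Q)=1-\sum_\pi\min\{P(\pi),Q(\pi)\}.$$
Every distribution on $\mathbb R^K$ is the potential-outcome distribution of some SCM: take $\boldsymbol Y$ itself as the exogenous variable.

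**Definition 1 (Independent Factor Model).** *An independent factor model is a model (2) in which $\boldsymbol\mu$ and $B$ are arbitrary and $U_1,\dots,U_J$ are mutually independent real random variables with arbitrary distributions. We write $\mathcal Q_{K,J}$ for the set of ranking laws of these models.*

Zero columns are allowed, so $\mathcal Q_{K,J}$ increases with $J$.

**Saturation for Ranking Queries** Independent factors cannot reproduce every joint distribution, however large $J$ is. For instance, a law on three noncollinear points would need two nondegenerate factors with nonparallel columns. Its support would then contain the four vertices of a parallelogram. We therefore ask only that the queries (1) be reproduced.

**Definition 2 (Ranking Saturation).** *Let $J_{\rm PoR}(K)$ be the least $J$ such that, for every tie-free SCM, some independent factor model with $J$ factors has the same $\mathrm{PoR}(\pi)$ for every $\pi$. Define $J_{\rm PoB}(K)$ likewise, requiring the same $\mathrm{PoB}(r,D)$ for every $D$ and every $r\in D$.*

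The loadings may be chosen after seeing the SCM, which makes the lower bounds stronger.

**Proposition 1 (One Factor per Ranking).** *Every law on $\mathfrak S_K$ with $R$ support points is the ranking law of a tie-free independent factor model with $R$ factors. The factors can be chosen to have densities, with every $Y_x$ having a nowhere-vanishing characteristic function.*

The last sentence is the regularity condition of Anonymous (2026, Assumption 2). The construction resembles the use of one hidden unit per support point by Le Roux & Bengio (2008).

**Theorem 1 (Number of Factors Needed for Saturation).** *For every $K\ge2$,*

$$
c\,\frac{K!}{K^9}\le J_{\rm PoR}(K)\le K!,\qquad
c\,\frac{2^K}{K^9}\le J_{\rm PoB}(K)\le K2^{K-1}. \tag{3}
$$

The PoB lower bound concerns exact equality on all subsets, and both qualifications matter. For a single subset $D$, one ranking per possible winner suffices, so Proposition 1 needs at most $K$ factors. For additive error $\varepsilon$ on all subsets, Hoeffding's inequality and a union bound show that $\lceil K/\varepsilon^2\rceil$ sampled rankings suffice, as in Chierichetti et al. (2021). Proposition 1 then needs at most that many factors. The next section shows that PoR admits no such saving.

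## 4 LOWER BOUNDS FOR APPROXIMATE REPRESENTATION

We first bound the size of the model class. Although the factor distributions are unrestricted, its metric entropy is nearly linear in $J$.

**Theorem 2 (Covering Number).** *For $0<\varepsilon\le1/2$, the set $\mathcal Q_{K,J}$ can be covered by at most*

$$
\exp\big\{C\,J\,K^7\varepsilon^{-3}\log(J/\varepsilon)\log(K/\varepsilon)\big\} \tag{4}
$$

*total variation balls of radius $\varepsilon$.*

The dependence on $J$ is the important feature. Rounding each factor to equally likely quantiles would need order $J$ levels per factor, since each factor may be active with probability only $1/J$. That would put $J^2$ in (4) and give a lower bound of only about $\sqrt{K!}$. Lemma 2 in Appendix A avoids this loss.

For a function $\phi$ on $\mathfrak S_K$, let $\phi_*P$ denote the law of $\phi(\pi)$ under $P$.

**Theorem 3 (Worst-Case Approximation).** *Let $\phi$ be a function on $\mathfrak S_K$ that takes exactly $R$ values, and let $0<\varepsilon\le1/2$. There is a tie-free SCM with $Y_x\sim N(0,1)$ for every $x$ whose ranking law $P$ satisfies*

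$$
d_{\rm TV}(\phi_*P,\phi_*Q)\ge1-\varepsilon
\quad\text{for all }Q\in\mathcal Q_{K,J}\text{ and all }
J\le\frac{c\,\varepsilon^6R}{K^8\log^2(K/\varepsilon)}. \tag{5}
$$

Taking $\phi$ to be the identity and $\varepsilon=0.01$ gives the claim in the abstract.

**Undetectability from Experiments** The marginals in Theorem 3 are fitted exactly by $B=I_K$ with independent standard normal factors. That model has a loading matrix of rank $K$ and satisfies all the identification assumptions of Anonymous (2026). No check based on the marginals can reveal its error.

**Homogeneous Loadings and Their Sensitivity Analysis** Anonymous (2026) relaxes loading homogeneity by allowing

$$
b_{xj}=\lambda_x\alpha_j\mathbb I\{x\in A_j\}, \tag{6}
$$

where $\lambda_x\equiv1$ is the homogeneous case. This entire family can miss the true ranking law.

**Corollary 1.** *For all sufficiently large $K$, there is a tie-free SCM with standard normal potential outcomes whose ranking law is at total variation distance at least $1-(K!)^{-1/7}$ from that of every independent factor model satisfying (6). This holds simultaneously for all $J$, all sets $A_j$, and all $\lambda_x$ and $\alpha_j$.*

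## 5 POPULATIONS THAT NEED ONE FACTOR PER TYPE

The SCM in Theorem 3 is obtained by a random choice. We now give a checkable condition for a population to need many factors.

For a pair $e=\{x<x'\}$, let $\sigma_e(\pi)=1$ if $\pi$ places $x$ before $x'$, and let $\sigma_e(\pi)=-1$ otherwise. Kendall's correlation is

$$
\tau(\pi,\pi')=\binom K2^{-1}\sum_e\sigma_e(\pi)\sigma_e(\pi').
$$

**Theorem 4 (Nearly Uncorrelated Types).** *There are absolute constants $\eta,c>0$ with the following property. Let $\mathcal C$ be a set of $R$ rankings such that $\tau(\pi,\pi')\le\eta$ for all distinct $\pi,\pi'\in\mathcal C$, and let $P$ be uniform on $\mathcal C$. If $Q\in\mathcal Q_{K,J}$ and $d_{\rm TV}(P,Q)\le\eta$, then $J\ge cR$. Moreover, such sets exist with $R\ge\exp(\eta^2K/4)$.*

By Proposition 1, $R$ factors reproduce $P$ exactly, so the bound is sharp up to a constant. For these populations, interactions among factors save at most a constant multiple over the construction in Example 2.

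## 6 CONCLUSION

We determined, up to a polynomial factor, how many independent cross-world factors are needed to reproduce ranking queries without loss of generality. The answer is about $K!$ for PoR and about $2^K$ for exact PoB on all subsets. The known identification theorem covers $J\le K$, so it remains far from saturation for these queries when $K$ is large. Its independence assumption needs support from subject-matter knowledge.

We have not optimized the constants, and the lower bounds are informative only for large $K$ or $R$. The exact powers of $K$ in (3) remain open. So does an explicit population that needs $K!/K^{O(1)}$ factors.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

# APPENDIX

## A THRESHOLD FUNCTIONS OF INDEPENDENT VARIABLES

The first lemma is a special case of the concentration inequality of Esseen (1968).

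**Lemma 1.** *Let $\epsilon_j$ be independent uniform signs, let $\rho>0$, and suppose that $s=\sum_j\min(1,a_j^2/\rho^2)>0$. For every $t$,*

$$
\mathbb P\Big(\Big|\sum_j\epsilon_ja_j-t\Big|\le\rho\Big)\le C/\sqrt s .
$$

*Proof.* Suppose that $n\ge s/2$ coefficients satisfy $|a_j|>\rho$. Condition on the other signs. The Littlewood–Offord bound of Erdős (1945) gives probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

Otherwise, the coefficients with $|a_j|\le\rho$ have sum of squares $v^2\ge s\rho^2/2$ and sum of absolute cubes at most $\rho v^2$. Condition on the signs of the other coefficients. The Berry–Esseen theorem bounds the probability by $C\rho/v$. □

For the next lemma, let $Z_1,\dots,Z_J$ be independent with density $f(z)=e^{-|z|}/2$. Divide every block $[k,k+1)$, $k\in\mathbb Z$, into $m$ half-open intervals of equal probability, called *cells*. Given $\boldsymbol Z$, draw each $Z'_j$ independently from $f$ conditioned on the cell containing $Z_j$.

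**Lemma 2 (Rounding).** *There is an absolute constant $C_1$ such that, for all $J,m\ge1$, all monotone functions $g_j:\mathbb R\to\mathbb R$, and all $\theta$, the sums $S=\sum_jg_j(Z_j)$ and $S'=\sum_jg_j(Z'_j)$ satisfy*

$$
\mathbb P\big(\mathbb I\{S\ge\theta\}\ne\mathbb I\{S'\ge\theta\}\big)\le C_1m^{-1/3}.
$$

*Proof.* Put $L=m^{2/3}$, $k_j=\lfloor Z_j\rfloor$, and $d_j=|g_j(k_j+1)-g_j(k_j)|$. If at most $L$ of the $d_j$ are nonzero, set $r=0$. Otherwise, use continuity to choose $r>0$, depending only on $\boldsymbol k$, such that

$$
\sum_j\min(1,d_j^2/r^2)=L. \tag{7}
$$

Let $H=\{j:d_j>r\}$. In both cases,

$$
|H|\le L,\qquad\sum_{j\notin H}d_j^2\le Lr^2. \tag{8}
$$

Define $S''=\sum_{j\in H}g_j(Z_j)+\sum_{j\notin H}g_j(Z'_j)$. Given $\boldsymbol k$, the pairs $(Z_j,Z_j')$ are independent and exchangeable. The common cell of each pair is uniform among the $m$ cells of its block.

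*Large terms.* Condition on $\boldsymbol k$, and pass from $S''$ to $S'$ by changing the coordinates in $H$ one at a time. With the other coordinates fixed, the threshold indicator is monotone in coordinate $j$, so it is nonconstant on at most one cell. Each change therefore alters it with probability at most $1/m$. Hence

$$
\mathbb P\big(\mathbb I\{S''\ge\theta\}\ne\mathbb I\{S'\ge\theta\}\big)\le L/m. \tag{9}
$$

*Small terms.* Given $\boldsymbol k$, the differences $g_j(Z'_j)-g_j(Z_j)$ are independent and centered. The oscillations of $g_j$ on the $m$ cells of its block sum to at most $d_j$, so the $j$th difference has variance at most $d_j^2/m$. If $r=0$, then $S''=S$. If $r>0$, then (8) and Chebyshev's inequality give $\mathbb P(|S''-S|>r\mid\boldsymbol k)\le L/m$. Therefore

$$
\mathbb P\big(\mathbb I\{S\ge\theta\}\ne\mathbb I\{S''\ge\theta\}\big)
\le L/m+\mathbb P(r>0,\ |S-\theta|\le r). \tag{10}
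$$

*Anticoncentration at the random scale $r$.* Since $r$ depends on $\boldsymbol Z$, we compare it with a scale to which Lemma 1 applies.

Independently for each $j$, take one Metropolis step from $Z_j$. That is, propose $z'=Z_j\pm1$ with equal probabilities, and accept with probability $\min\{1,f(z')/f(Z_j)\}\ge e^{-1}$. Call the resulting position $\widetilde Z_j$. By reversibility, $(Z_j,\widetilde Z_j)$ is exchangeable. Put $\Delta_j=|g_j(\widetilde Z_j)-g_j(Z_j)|$.

Because $[k_j,k_j+1]\subseteq[Z_j-1,Z_j+1]$, at least one of the two proposals changes $g_j$ by at least $d_j/2$. Given $\boldsymbol Z$, the events $\{2\Delta_j\ge d_j\}$ are thus independent, and each has probability at least $p=1/(2e)$. Define

$$
\Lambda(\rho)=\sum_j\min(1,4\Delta_j^2/\rho^2),\qquad\rho>0.
$$

When $r>0$,

$$
\Lambda(r)\ge\sum_j\min(1,d_j^2/r^2)\,\mathbb I\{2\Delta_j\ge d_j\}.
$$

By (7), the right side has conditional mean at least $pL$ and conditional variance at most $L/4$. Consequently,

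$$
\mathbb P\big(r>0,\ \Lambda(r)<pL/2\big)\le1/(p^2L). \tag{11}
$$

Let $\widetilde r$ be the largest $\rho>0$ with $\Lambda(\rho)\ge pL/2$, and let $\widetilde r=0$ if there is none. Outside the event in (11), we have $\widetilde r\ge r$.

Now condition on the unordered pairs $\{Z_j,\widetilde Z_j\}$. They determine every $\Delta_j$, and hence $\widetilde r$. By exchangeability, $S$ is conditionally a constant plus $\sum_j\epsilon_j\Delta_j/2$, with independent uniform signs. If $\widetilde r>0$, then

$$
\sum_j\min\{1,(\Delta_j/2)^2/\widetilde r^{\,2}\}\ge\Lambda(\widetilde r)/16\ge pL/32.
$$

Lemma 1 gives $\mathbb P(\widetilde r>0,\ |S-\theta|\le\widetilde r)\le C/\sqrt L$.

Combining this with (9)–(11), the probability in the lemma is at most $2L/m+1/(p^2L)+C/\sqrt L$. This is at most $C_1m^{-1/3}$. □

For a square-integrable function $F$ of independent variables, let $F^{=k}$ be the degree-$k$ part of its Hoeffding decomposition (O'Donnell, 2014, Chapter 8). Thus $F^{=0}+F^{=1}$ is the orthogonal projection of $F$ onto sums of functions of one variable. For uniform signs, the following bound is due to Gotsman & Linial (1994), with a better constant. We need it for arbitrary distributions.

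**Lemma 3 (Additive Part of a Threshold).** *Let $V_j=g_j(Z_j)$ be real-valued measurable functions of finitely many independent variables with arbitrary distributions. Let $F=1$ if $\sum_jV_j\ge\theta$, and $F=-1$ otherwise. Then $\|F^{=0}\|_2^2+\|F^{=1}\|_2^2\ge c_0:=10^{-8}$.*

*Proof.* If $|\mathbb EF|\ge1/2$, the claim is immediate. Assume therefore that both values of $F$ have probability greater than $1/4$. By shifting $\theta$, assume that each $V_j$ has median zero.

Set $\gamma=1/500$. We have $\sum_j\mathbb P(V_j\ne0)>\gamma$, since otherwise $F$ would take one value with probability at least $1-\gamma$. By continuity, we may rescale all $V_j$ and $\theta$ by a common positive constant so that $\sum_j\mathbb E\min(1,V_j^2)=\gamma$. Define

$$
T_j=\max\{-1,\min(1,V_j)\},\qquad G=\sum_jT_j-\theta.
$$

Then $\sum_j\mathbb ET_j^2=\gamma$ and $\sum_j\mathbb P(|V_j|>1)\le\gamma$.

*Moments of $G$.* Since $T_j$ has median zero, applying Cauchy–Schwarz to its positive and negative parts gives $(\mathbb ET_j)^2\le\mathbb ET_j^2/2$. Hence $\gamma/2\le\operatorname{Var}G\le\gamma$. Each of $\{G\ge0\}$ and $\{G<0\}$ has probability at least $1/4-\gamma>1/8$. Chebyshev's inequality then gives $(\mathbb EG)^2\le8\gamma$, so

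$$
\gamma/2\le\mathbb EG^2\le9\gamma.
$$

Since $|T_j-\mathbb ET_j|\le2$, we have $\mathbb E(G-\mathbb EG)^4\le3\gamma^2+4\gamma\le5\gamma$. Therefore $\mathbb EG^4\le8(5\gamma+64\gamma^2)\le104\gamma$. By Hölder's inequality,

$$
\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}\ge\gamma/29.
$$

*Disagreement between $F$ and $G$.* Put $G_j=G-T_j$. This variable is independent of $V_j$ and satisfies $\|G_j\|_2\le4\sqrt\gamma$.

If $F=1$ and $G<0$, then some $V_j>1$, and for that $j$ we have $|G|=-G_j-1\le G_j^2/4$. If $F=-1$ and $G>0$, then some $V_j<-1$, and for that $j$ we have $|G|=G_j-1\le G_j^2/4$. Thus

$$
\mathbb E\big[|G|\,\mathbb I\{FG<0\}\big]\le\sum_j\mathbb P(|V_j|>1)\,\mathbb EG_j^2/4\le4\gamma^2.
$$

It follows that $\mathbb E[FG]\ge\gamma/29-8\gamma^2\ge\gamma/60$. Since $G$ is a sum of functions of one variable,

$$
\|F^{=0}+F^{=1}\|_2^2\ge\frac{(\mathbb E[FG])^2}{\mathbb EG^2}\ge\frac{\gamma}{32400}>c_0 .\qquad\square
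$$

## B PROOFS

For a ranking $\pi$, let $\boldsymbol b(\pi)$ be the vector with entries $1,\dots,K$ whose ranking is $\pi$. Theorem 1 is proved after Theorems 2 and 3, on which it depends.

### Proof of Proposition 1 (One Factor per Ranking)

Let the support points be $\pi^1,\dots,\pi^R$, with probabilities $p_1,\dots,p_R>0$. Put $q_j=p_j/\sum_{i\ge j}p_i$, so that $q_R=1$.

If $q_j\ne1/2$, let $N_j$ be Bernoulli$(q_j)$. If $q_j=1/2$, let $N_j$ be the sum of two independent Bernoulli$(1-2^{-1/2})$ variables. In either case, $N_j\in\{0,1,2\}$, $\mathbb P(N_j\ge1)=q_j$, and the characteristic function of $N_j$ has no real zero.

Let $E_j$ have density proportional to $e^{-z}$ on $[0,1]$. Its characteristic function is proportional to $(1-e^{-1+\mathrm it})/(1-\mathrm it)$, which also has no real zero. Take all these variables independent. With $\Gamma=2K+1$, define

$$
U_j=\Gamma^{R-j+1}N_j+\frac{E_j}{RK},\qquad\boldsymbol Y=\sum_{j=1}^R\boldsymbol b(\pi^j)U_j.
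$$

The density and characteristic-function conditions hold by construction.

Let $j$ be the first index with $N_j\ge1$. For $x\ne x'$, the term containing $N_j$ contributes at least $\Gamma^{R-j+1}$ in absolute value to $Y_x-Y_{x'}$, with the sign prescribed by $\pi^j$. All other terms together contribute at most

$$
2K\sum_{i=0}^{R-j}\Gamma^i<\Gamma^{R-j+1}
$$

in absolute value. So there are no ties, and the ranking is $\pi^j$. The first active index equals $j$ with probability $q_j\prod_{i<j}(1-q_i)=p_j$. □

### Proof of Theorem 2 (Covering Number)

*Reduction to finitely many parameters.* Take any $Q\in\mathcal Q_{K,J}$ and a model that generates it. By the quantile transform, we may write $U_j=u_j(Z_j)$, where $u_j:\mathbb R\to\mathbb R$ is nondecreasing and $Z_j$ is as in Lemma 2. For $x<x'$, the order of the two treatments is decided by whether

$$
\sum_j(b_{xj}-b_{x'j})u_j(Z_j)\ge\mu_{x'}-\mu_x. \tag{12}
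$$

Each summand is monotone in $Z_j$. Set $m=\lceil(4C_1K^2/\varepsilon)^3\rceil$. By Lemma 2 and a union bound over pairs, replacing $\boldsymbol Z$ by $\boldsymbol Z'$ changes the ranking with probability at most $\varepsilon/8$.

We can generate $\boldsymbol Z'$ as follows. For each $j$ and each cell, draw an independent representative from $f$ conditioned on that cell. Then let $Z'_j$ be the representative of the cell containing $Z_j$. By averaging, some deterministic choice of representatives also changes the ranking with probability at most $\varepsilon/8$. Fix such a choice.

Next, put $\ell=\lceil\log(8J/\varepsilon)\rceil$, and replace the $j$th factor by zero whenever $Z_j\notin[-\ell,\ell)$. This affects the model with probability at most $Je^{-\ell}\le\varepsilon/8$.

Let $I_j$ record the cell of $Z_j$, with all cells outside $[-\ell,\ell)$ merged into one class. There are $N=2\ell m+1$ classes, and the law of $\boldsymbol I$ does not depend on the model. We have shown that $Q$ is within $\varepsilon/4$ of the ranking law of a model

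$$
Y_x=\mu_x+\sum_jb_{xj}\,u_{j,I_j}. \tag{13}
$$

This family has $v=K+KJ+NJ$ real parameters, where

$$
v\le CJK^6\varepsilon^{-3}\log(J/\varepsilon). \tag{14}
$$

*Counting.* We use Warren's theorem in the form given by Alon (1995): $h\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edh/v)^v$ sign patterns in $\{-,0,+\}^h$. Adding zero polynomials if necessary gives the bound $(8edh)^v$ for every $h\ge1$.

Let $Q_1,\dots,Q_n$ be ranking laws of models (13), at pairwise distances greater than $\varepsilon/2$. Draw $T=\lceil16K!/\varepsilon^2\rceil$ independent copies of $\boldsymbol I$ and use the same copies in all $n$ models. The resulting empirical ranking laws satisfy

$$
\mathbb E\,d_{\rm TV}(\widehat Q_i,Q_i)\le\frac12\sum_\pi\sqrt{Q_i(\pi)/T}\le\frac12\sqrt{K!/T}\le\varepsilon/8.
$$

By Markov's inequality, each distance is at most $\varepsilon/4$ with probability at least $1/2$. Hence some realization of the copies has this property for at least $n/2$ indices. The empirical laws for those indices are distinct.

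Fix that realization. The empirical law of any model (13) is determined by the signs of the $h=T\binom K2$ differences $Y_x-Y_{x'}$ evaluated on the $T$ copies. These differences are polynomials of degree at most two in the $v$ parameters. Therefore

$$
n\le2(16eh)^v,\qquad\log(16eh)\le CK\log(K/\varepsilon). \tag{15}
$$

A maximal separated family is an $\varepsilon/2$-net for the laws (13). Its balls of radius $\varepsilon$ therefore cover $\mathcal Q_{K,J}$. Equations (14) and (15) give (4). □

### Proof of Theorem 3 (Worst-Case Approximation)

Let $J$ be the largest integer allowed by (5). If $J<1$, independent standard normal potential outcomes satisfy the claim vacuously. Otherwise, taking $c\le1$, we have $J\le R\le K!$ and $\varepsilon R\ge8$.

By Theorem 2, $\mathcal Q_{K,J}$ has an $\varepsilon/4$-net $\mathcal N$ with

$$
\log|\mathcal N|\le CJK^8\varepsilon^{-3}\log^2(K/\varepsilon)<\varepsilon^3R/64, \tag{16}
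$$

provided that the constant $c$ in (5) is small enough.

*A distant ranking law.* Put $s=\lfloor\varepsilon R/4\rfloor\ge\varepsilon R/8$. Draw $a_1,\dots,a_s$ independently and uniformly from the range of $\phi$, and let $\nu$ be their empirical law. For $Q\in\mathcal N$, write $q=\phi_*Q$. Then

$$
1-d_{\rm TV}(\nu,q)=\sum_a\min\{\nu(a),q(a)\}\le\sum_{i=1}^s\min\{1/s,q(a_i)\}.
$$

The last sum has independent terms in $[0,1/s]$, and its mean is at most $s/R\le\varepsilon/4$. By Hoeffding's inequality, it exceeds $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2s/8)\le\exp(-\varepsilon^3R/64)$.

By (16) and a union bound, some realization of $\nu$ satisfies $d_{\rm TV}(\nu,\phi_*Q)\ge1-\varepsilon/2$ for every $Q\in\mathcal N$. Applying $\phi$ cannot increase total variation distance, so

$$
d_{\rm TV}(\nu,\phi_*Q)\ge1-3\varepsilon/4\qquad\text{for every }Q\in\mathcal Q_{K,J}. \tag{17}
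$$

Choose a ranking law $P_0$ with $\phi_*P_0=\nu$.

*Standard normal marginals.* Let $\Pi\sim P_0$, and let $V$ be an independent uniform variable on $[0,1)$. With $\Phi$ the standard normal distribution function, define

$$
Y_x=\Phi^{-1}\Big(\Big(V+\frac{\varepsilon\,b_x(\Pi)}{4K}\Big)\bmod1\Big).
$$

Given $\Pi$, the argument of $\Phi^{-1}$ is uniform, so $Y_x\sim N(0,1)$. The $K$ shifts are distinct modulo one, so there are no ties. When $V<1-\varepsilon/4$, the ranking of $\boldsymbol Y$ is $\Pi$. Its law $P$ is therefore within $\varepsilon/4$ of $P_0$. Together with (17), this proves (5). □

### Proof of Theorem 1 (Number of Factors Needed for Saturation)

*Upper bounds.* Proposition 1 gives $J_{\rm PoR}(K)\le K!$.

The vector of all PoB values is a linear function of the ranking law. It has $\sum_D|D|=K2^{K-1}$ coordinates and lies in a proper affine subspace, because $\sum_{r\in D}\mathrm{PoB}(r,D)=1$. By Carathéodory's theorem, it is generated by a law with at most $K2^{K-1}$ support points. Apply Proposition 1 to that law.

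*Lower bound for PoR.* Apply Theorem 3 with $\phi$ the identity and $\varepsilon=1/2$. A model with the same PoR values as this SCM is tie-free and has the same ranking law. It must therefore have more than $cK!/(K^8\log^2(2K))$ factors.

*Lower bound for PoB.* Let $\phi(\pi)$ be the set of the $\lfloor K/2\rfloor$ lowest-ranked treatments. It takes $R=\binom K{\lfloor K/2\rfloor}\ge2^{K-1}/\sqrt K$ values. Take the SCM from Theorem 3 with $\varepsilon=1/2$, and suppose that a factor model has the same PoB values. Equality on the two-element subsets shows that the model is tie-free.

We use the inversion of Block & Marschak (1960). Let $L_r=\{x:Y_x<Y_r\}$. For $r\notin A$, we have $\mathbb P(L_r\supseteq A)=\mathrm{PoB}(r,A\cup\{r\})$. Inclusion–exclusion gives, for $|A|=\lfloor K/2\rfloor$,

$$
\mathbb P(\phi=A)=\sum_{r\notin A}\mathbb P(L_r=A)
=\sum_{r\notin A}\ \sum_{A'\supseteq A,\ r\notin A'}(-1)^{|A'\setminus A|}\,\mathrm{PoB}(r,A'\cup\{r\}).
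$$

The model and the SCM thus have the same law of $\phi$. By Theorem 3, the model has more than $cR/(K^8\log^2(2K))$ factors. Since $\log^2(2K)\le C\sqrt K$, both lower bounds in (3) follow. □

### Proof of Corollary 1

For each nonempty set $A$ of treatments, put $V_A=\sum_{j:A_j=A}\alpha_jU_j$. These variables are independent, and (6) becomes

$$
Y_x=\mu_x+\lambda_x\sum_{A\ni x}V_A.
$$

Every such ranking law therefore belongs to $\mathcal Q_{K,2^K-1}$. Apply Theorem 3 with $\phi$ the identity and $\varepsilon=(K!)^{-1/7}$. The bound on $J$ in (5) is then at least $c(K!)^{1/7}/(K^{10}\log^2K)$, which exceeds $2^K$ for all sufficiently large $K$. □

### Proof of Theorem 4 (Nearly Uncorrelated Types)

With $c_0$ from Lemma 3, set

$$
\eta=c_0^2/80,\qquad\rho=c_0/2,\qquad n=\lceil32J/c_0^2\rceil.
$$

Write the factors as nondecreasing functions of independent uniform variables $Z_1,\dots,Z_J$ on $(0,1)$, and divide $(0,1)$ into $n$ equal intervals.

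Form $\widehat{\boldsymbol Z}$ by independently keeping each coordinate of $\boldsymbol Z$ with probability $\rho$ and otherwise drawing it afresh. Form $\widetilde{\boldsymbol Z}$ by redrawing each coordinate of $\widehat{\boldsymbol Z}$ uniformly within its interval. Let $\Pi$ and $\widetilde\Pi$ be the rankings generated by $\boldsymbol Z$ and $\widetilde{\boldsymbol Z}$. Both have law $Q$.

We use the standard identity

$$
\mathbb E[F(\boldsymbol Z)F(\widehat{\boldsymbol Z})]=\sum_k\rho^k\|F^{=k}\|_2^2, \tag{18}
$$

which holds for this resampling scheme on any product space (O'Donnell, 2014, Chapter 8). We bound $\mathbb E\tau(\Pi,\widetilde\Pi)$ from both sides.

*The two rankings are correlated.* For each pair $e$, the function $F_e(\boldsymbol Z)=\sigma_e(\Pi)$ is a threshold function, as in (12). Lemma 3 and (18) give $\mathbb E[F_e(\boldsymbol Z)F_e(\widehat{\boldsymbol Z})]\ge c_0\rho$.

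Since $F_e$ is monotone in each coordinate, redrawing one coordinate within its interval changes $F_e$ with probability at most $1/n$. Changing the coordinates one at a time and then averaging over $e$, we obtain

$$
\mathbb E\tau(\Pi,\widetilde\Pi)\ge c_0\rho-2J/n. \tag{19}
$$

*Correlation requires the same type.* Let $\mathcal C'=\{\pi\in\mathcal C:Q(\pi)\le2/R\}$. Every $\pi\notin\mathcal C'$ satisfies $Q(\pi)\le2(Q(\pi)-P(\pi))$. Hence $Q(\mathfrak S_K\setminus\mathcal C')\le2\eta$. The assumption on $\mathcal C$ now gives

$$
\mathbb E\tau(\Pi,\widetilde\Pi)\le5\eta+\sum_{\pi\in\mathcal C'}\mathbb P(\Pi=\widetilde\Pi=\pi). \tag{20}
$$

*The same type rarely recurs.* Let $\boldsymbol I,\widetilde{\boldsymbol I}\in\{1,\dots,n\}^J$ be the interval labels of $\boldsymbol Z$ and $\widetilde{\boldsymbol Z}$. These labels are related by the same resampling scheme with parameter $\rho$. Given both label vectors, $\boldsymbol Z$ and $\widetilde{\boldsymbol Z}$ are independent and uniform in their respective boxes.

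Fix $\pi\in\mathcal C'$, and put $q=Q(\pi)$ and $f_\pi(\boldsymbol I)=\mathbb P(\Pi=\pi\mid\boldsymbol I)$. Then $0\le f_\pi\le1$ and $\mathbb Ef_\pi=q$. Applying (18) to the labels gives

$$
\mathbb P(\Pi=\widetilde\Pi=\pi)=\sum_k\rho^k\|f_\pi^{=k}\|_2^2\le q^2+\|f_\pi^{=1}\|_2^2+\rho^2q. \tag{21}
$$

If $f_\pi^{=1}\ne0$, write $h=f_\pi^{=1}/\|f_\pi^{=1}\|_2=\sum_jh_j(I_j)$. The terms are independent and centered, with $\sum_j\mathbb Eh_j^2=1$. Each label has probability $1/n$, so $h_j^2\le n$ pointwise. It follows that

$$
\mathbb Eh^4\le3+\sum_j\mathbb Eh_j^4\le3+n.
$$

By Hölder's inequality, $\|f_\pi^{=1}\|_2=\mathbb E[f_\pi h]\le q^{3/4}(n+3)^{1/4}$. Since $q\le2/R$, summing (21) over $\mathcal C'$ yields

$$
\sum_{\pi\in\mathcal C'}\mathbb P(\Pi=\widetilde\Pi=\pi)\le\frac2R+\sqrt{\frac{2(n+3)}R}+\rho^2. \tag{22}
$$

Our parameters satisfy $c_0\rho-\rho^2=c_0^2/4$, $2J/n\le c_0^2/16$, and $5\eta=c_0^2/16$. Equations (19), (20), and (22) therefore imply

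$$
\frac{c_0^2}8\le\frac2R+\sqrt{\frac{2(n+3)}R}\le2\sqrt{\frac{2(n+3)}R}.
$$

Thus $R\le512(n+3)/c_0^4\le CJ$.

*Existence of large sets.* The number of pairs on which a uniform random ranking disagrees with a fixed ranking is distributed as a sum of independent uniform variables on $\{0,\dots,i\}$, for $i=1,\dots,K-1$. Its mean is $\binom K2/2$, and $\sum_ii^2\le K(K-1)^2/2$. By Hoeffding's inequality, at most a fraction $\exp(-\eta^2K/4)$ of all rankings have correlation greater than $\eta$ with any fixed ranking.

Repeatedly select a remaining ranking and delete every ranking whose correlation with it exceeds $\eta$. This procedure selects at least $\exp(\eta^2K/4)$ rankings, and they satisfy the condition of the theorem. □
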